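\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Primal-Dual Coordinate Method\\ at the Cost of the Fast Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a doubly stochastic coordinate method for empirical risk minimization with convolutional or Fourier data. Such problems have so far required a choice between two speedups. Full gradient methods can use the fast Fourier transform, but their rate depends on the spectral norm of the data. Coordinate methods have a rate that depends only on row or column norms, but each update costs a dense inner product. Our method has both speedups. For any $n\times n$ Toeplitz matrix, any smooth convex losses and any separable strongly convex regularizer, its \emph{overall} complexity is $\tO((n+\sqrt{n\kappa})\log(1/\epsilon))$, which is the \emph{iteration} complexity of accelerated coordinate methods. Up to logarithms, this saves a factor $n$ over those methods and a factor of up to $\sqrt n$ over accelerated methods that use the FFT. The result extends to multidimensional convolution and to Fourier measurements at arbitrary frequencies. The method visits coordinates along a random arithmetic progression, and the main technical step is to obtain the stochastic rate from an order that has almost no independence.
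\end{abstract}

\section{Introduction}
We study the regularized empirical risk minimization (ERM) problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^p}\Big\{P(x)=\frac1n\sum_{i}\phi_i(a_i^Tx)+\sum_{j}g_j(x_j)\Big\},
\end{equation}
where the $a_i^T$ are the rows of a data matrix $A\in\R^{n\times p}$, through its saddle-point form
\begin{equation}\label{eq:sp}
\min_{x\in\R^p}\max_{y\in\R^n}\Big\{\sum_jg_j(x_j)+\frac1ny^TAx-\frac1n\sum_i\phi_i^*(y_i)\Big\}.
\end{equation}
We write $D(y)$ for the dual objective and $(x^\star,y^\star)$ for the saddle point.

\begin{assumption}\label{as:1}
Each $\phi_i$ is convex and $(1/\gamma)$-smooth. Each $g_j$ is closed, proper and $\lambda$-strongly convex. It may be non-smooth or take the value $+\infty$.
\end{assumption}

With the condition number $\kappa=\max_i\|a_i\|^2/(\lambda\gamma)$, accelerated coordinate methods solve \eqref{eq:sp} in $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ iterations of cost $O(p)$ each \cite{ZX,LLX}. In many applications, however, a product with the \emph{whole} matrix costs little more than a product with one row:
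\begin{itemize}\setlength\itemsep{0em}
\item \emph{Toeplitz data}, $A_i^j=h_{i-j}$, arise in sparse or nonnegative deconvolution and in regression or classification on the lags of a time series.
\item \emph{Multidimensional and multichannel convolutions} arise in deblurring, super-resolution and convolutional sparse coding.
\item \emph{Fourier data}, $A_i^j=\cos(\omega_ij+\varphi_i)$, arise in compressed sensing and in learning with trigonometric features.
\end{itemize}
Coordinate methods treat these matrices as unstructured. We show that this loss is unnecessary. Our contributions are the following.
\begin{itemize}
\item We propose a \emph{fast primal-dual coordinate} (FPDC) method, which sweeps through the primal and dual coordinates along a random arithmetic progression.
\item We prove, for every data matrix, that FPDC converges linearly in distance and in objective gap. Its rate is accelerated and depends on the row and column norms, not on the spectral norm.
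\item We show that a sweep over Toeplitz data takes nearly linear time. For $n=\Theta(p)$ the overall complexity is $\tO((n+\sqrt{n\kappa})\log(1/\epsilon))$, which is nearly linear in the standard regime $\kappa=O(n)$.
\item We extend the result to block convolutions, to sums of matrices with Fourier or sparse factors, and to non-uniform Fourier data of any shape.
\end{itemize}

\paragraph{Notation}
Indices start at $0$, and $\ii$ is the imaginary unit. For a matrix $W$, the submatrix with (block) rows $I$ and (block) columns $J$ is $W_I^J$, and $W^j$ is the $j$-th (block) column. We write $\|W\|_2$ for the spectral norm, $W^*$ for the adjoint, and $\bar W$, $\re W$, $\im W$ for the entrywise conjugate, real part and imaginary part. A random pair $(x,y)$ is \emph{$\epsilon$-optimal}, for $0<\epsilon\le1/2$, if
\[
\E\Big[\lambda\|x-x^\star\|^2+\frac\gamma n\|y-y^\star\|^2\Big]\le\epsilon\Big[\lambda\|x^\star\|^2+\frac\gamma n\|y^\star\|^2\Big].
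\]
Complexity is counted in exact arithmetic. Elementary functions and the proximal mappings of the scalar functions $g_j$ and $\phi_i^*$ have unit cost. The notation $\tO$ hides powers of logarithms of the dimensions and the condition number.

\paragraph{Paper Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:summary} compares it with our results. Section~\ref{sec:method} presents the method and its implementation for Toeplitz data. Section~\ref{sec:ext} treats other fast transforms, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Deterministic first-order methods \cite{CP,BT} access $A$ through full products, so they benefit directly from the FFT. They need $O((1+\|A\|_2/\sqrt{n\lambda\gamma})\log(1/\epsilon))$ iterations, and $\|A\|_2$ can exceed the largest row norm by a factor $\sqrt n$. For general matrices, the dependence on the spectrum cannot be avoided by methods that only use full products \cite{DEM}. Learning the dominant singular directions can reduce the number of products \cite{KOS}, but each product still costs $\Omega(n+p)$. Toeplitz ridge regression can be solved in nearly linear time by direct solvers \cite{BA}. These solvers do not cover constraints, $\ell_1$ penalties or non-quadratic losses.

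The stochastic methods SPDC \cite{ZX}, APCG \cite{LLX}, Katyusha \cite{AZ} and SPDHG \cite{CERS} replace the spectral norm by row norms, and their iteration complexity is optimal among incremental gradient methods \cite{LZ}. Their iterations can be made cheap for sparse data \cite{ACW}. Methods that sample single entries \cite{BB,TZML,CJST} have cheap iterations but need more of them, and their gains come from sparsity or numerical sparsity. Toeplitz and Fourier matrices need not have either property. For convolutional models, stochastic solvers such as \cite{XRH} work in the spatial domain and give up the FFT.

The closest work is the doubly stochastic primal-dual coordinate (DSPDC) method of Yu, Lin and Yang \cite{YLY}; see \cite{XL} for a recent method of the same type. They observed that sampling both sides pays off when the structure of $A$ makes an update cheap, and they demonstrated this for low-rank data $A=UV$. Their implementation maintains $Ax$ implicitly under changes of single coordinates. For convolution, such a data structure takes $O(\sqrt{n\log n})$ time per operation \cite{RT}, and $\Omega(\sqrt n)$ is necessary in algebraic models \cite{FHM}. This would cancel the entire gain from sampling.

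We borrow several tools. Random affine permutations are standard in sparse Fourier algorithms \cite{HIKP}. The divide-and-conquer evaluation of a causal convolution is that of Hairer, Lubich and Schlichte \cite{HLS}. The outer loop is the inexact proximal point method \cite{Roc}, used for acceleration as in \cite{BB}. Averaging the result of an inner loop with its starting point is Krasnosel'ski\u{\i}--Mann relaxation. Related inner loops appear in gradient sliding \cite{Lan}, and nested relaxation appears in Lookahead methods \cite{CPSFJ}. To our knowledge, the new elements are the use of relaxation at every dyadic scale as a substitute for independence (Lemma~\ref{lem:filter}) and the layered update built on it.

\section{Summary of Results}\label{sec:summary}

Yu, Lin and Yang asked when sampling both primal and dual coordinates lowers the overall complexity. The most common matrices with a fast product have full rank, which leads to two questions.
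\begin{itemize}
\item \emph{Can the accelerated coordinate rate be attained in an order regular enough for the FFT?}
\item \emph{Can a coordinate update on dense, full-rank structured data take polylogarithmic amortized time, with no loss in the rate?}
\end{itemize}
We answer both positively, up to logarithmic factors.

For the first question, we visit the coordinates in the order $t\mapsto\alpha t+\beta$ modulo a power of two. Two steps determine the rest of such a sweep, so the usual martingale analysis is unavailable. Theorem~\ref{thm:dist} rests instead on an inequality that holds for \emph{every} order. Its error term involves only sums, over dyadic intervals, of sequences that are fixed before the order is drawn.

For the second question, the submatrix of a circulant on two progressions with the same step is Toeplitz. The effect of one part of a sweep on the next part can therefore be computed by an FFT of that size (Theorem~\ref{thm:toep}).

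Table~\ref{tab} compares the bounds. For $\kappa=\Theta(n)$, the worst-case complexity falls from $n^{3/2}$ to $n$, up to logarithms. A typical hard case is a circulant whose $k$-th largest eigenvalue has modulus proportional to $k^{-1/2}$, at arbitrary frequencies. Here $\Gamma=\Theta(\sqrt{n/\log n})$, and removing a part of rank $k$ lowers the spectral norm only by a factor of about $\sqrt k$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
Algorithm & Iterations & Cost per iteration & Overall complexity\\\hline
FPDC (this paper) & $n+\sqrt{n\kappa}$ & $1$ (amortized) & $n+\sqrt{n\kappa}$\\\hline
Chambolle--Pock with FFT & $1+\Gamma\sqrt{\kappa/n}$ & $n$ & $n+\Gamma\sqrt{n\kappa}$\\\hline
SPDC, APCG, Katyusha & $n+\sqrt{n\kappa}$ & $n$ & $n^2+n\sqrt{n\kappa}$\\\hline
DSPDC, single coordinates & $n+n\sqrt{\kappa}$ & $n$ & $n^2+n^2\sqrt{\kappa}$\\\hline
\end{tabular}
\caption{Bounds for a dense $n\times n$ Toeplitz matrix, omitting $\log(1/\epsilon)$ and other logarithms. Here $\Gamma=\|A\|_2/\max_i\|a_i\|\in[1,\sqrt n]$. An iteration of FPDC updates one primal and one dual coordinate. The DSPDC bound is shown in its best case, where all entries have equal magnitude.}\label{tab}
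\end{table}

\section{Fast Primal-Dual Coordinate Method}\label{sec:method}
\subsection{Algorithm and Convergence Properties}

We first normalize the problem. Put
\begin{equation}\label{eq:norm}
z=\big(\sqrt\lambda\,x,\sqrt{\gamma/n}\,y\big),\qquad B=\frac{A}{\sqrt{n\lambda\gamma}},\qquad S=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},
\end{equation}
and $f(z)=\sum_jg_j(x_j)+\frac1n\sum_i\phi_i^*(y_i)$. Then $f$ is $1$-strongly convex, and the saddle point is the unique solution of
\begin{equation}\label{eq:incl}
Sz^\star\in\partial f(z^\star).
\end{equation}
We may \emph{pad} $B$ with arbitrary rows and columns, provided that each new variable is given the indicator function of $\{0\}$. This does not change the solution. After padding $B$ to a square matrix, we group the $j$-th primal and dual coordinates into one block.

From now on, therefore, $z=(z_0,\dots,z_{N-1})$ with $z_j\in\R^d$ and $N=2^L\ge2$. The function $f(z)=\sum_jf_j(z_j)$ is closed, proper and $1$-strongly convex, and $S$ is any nonzero real skew-symmetric matrix. Problem \eqref{eq:sp} has $d=2$. The method has three ingredients.

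\paragraph{Layers}
Directions in which $S$ is large need more damping than the others, so we sort them by magnitude.

\begin{definition}
A \emph{layered decomposition of width $R$} is a representation $S=E+\sum_{b=1}^K\sigma_b\im M_b$, with $\sigma_b>0$ and Hermitian $M_b\succeq0$, such that
\begin{equation}\label{eq:layers}
\|E\|_2\le R,\qquad\sum_bM_b\preceq I,\qquad\sum_b\sigma_b^2(M_b)_j^j\preceq R^2I_d\quad\text{for all }j.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:layers}
Let $r=\max_j\|S^j\|_2$. Then $S$ has a layered decomposition of width $3r$ with $K=\lceil L/2\rceil$, in which each $M_b$ is a spectral function of the Hermitian matrix $\ii S$.
\end{proposition}

For \eqref{eq:norm}, $r$ is the largest norm of a row or column of the padded matrix $B$.

\paragraph{Order}
A \emph{dyadic interval} is a subset of $\{0,\dots,N-1\}$ of the form $\{a2^\ell,\dots,(a+1)2^\ell-1\}$. A random permutation $\rho$ of $\{0,\dots,N-1\}$ is \emph{balanced} if
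\begin{equation}\label{eq:bal}
\E\Big|\sum_{t\in I}\zeta_{\rho(t)}\Big|^2\le\frac{2|I|}N\|\zeta\|^2
\end{equation}
for every dyadic interval $I$ and every fixed $\zeta\in\C^N$ whose entries sum to zero. By Lemma~\ref{lem:order}, the following order is balanced:
\begin{equation}\label{eq:affine}
\rho(t)=\alpha t+\beta\bmod N,\qquad\text{$\alpha$ a uniform odd residue, $\beta$ an independent uniform residue.}
\end{equation}

\paragraph{Weights}
Let $\delta=1/(L+2)$ and $\theta=1-\delta$. For a parameter $s>0$, put $\chi=(1-\ii s/N)^{-1}$. Define $\mu_\ell\in\C$ and $u_\ell,v_\ell\in\C^{2^\ell}$ by $\mu_0=\theta\chi+\delta$, $u_0=1$, $v_0=\theta\chi$ and
\begin{equation}\label{eq:weights}
\mu_{\ell+1}=\theta\mu_\ell^2+\delta,\qquad u_{\ell+1}=\begin{pmatrix}u_\ell\\\mu_\ell u_\ell\end{pmatrix},\qquad v_{\ell+1}=\theta\begin{pmatrix}\mu_\ell v_\ell\\v_\ell\end{pmatrix}.
\end{equation}
We use the step size
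\begin{equation}\label{eq:tau}
\tau=\frac1{1+8(L+1)R},
\end{equation}
and we write $u_{b,\ell}$ and $v_{b,\ell}$ for the weights with parameter $s_b=8\tau\sigma_b$.

\medskip
The method is Algorithm~\ref{alg}. There, $\rho(I)$ is listed in visiting order, and $\diag(u)$ multiplies the $t$-th block by the $t$-th entry of $u$. A sweep is explicit and evaluates each proximal mapping once. The correction \eqref{eq:corr} plays the role that the extrapolation steps play in DSPDC.

\begin{algorithm}[t]
\caption{Fast Primal-Dual Coordinate (FPDC) Method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^{(0)}$, a layered decomposition of width $R$, and an iteration count $T$.
\FOR{$k=0,1,\dots,T-1$}
\STATE $z\leftarrow z^{(k)}$.
\FOR{$\lceil2\log_2(4/\tau)\rceil$ sweeps}
\STATE Draw a fresh balanced order $\rho$, and set $w\leftarrow z^{(k)}+\tau Sz$.
\STATE Compute $z^+$ by calling \textsc{Visit}$(\{0,\dots,N-1\})$, and then set $z\leftarrow z^+$.
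\ENDFOR
\STATE $z^{(k+1)}\leftarrow z$.
\ENDFOR
\end{algorithmic}
\smallskip
\textbf{Procedure} \textsc{Visit}$(I)$. If $I=\{t\}$, set $z^+_{\rho(t)}\leftarrow\prox_{\tau f_{\rho(t)}}(w_{\rho(t)})$. Otherwise, let $I_1$ and $I_2$ be the first and second halves of $I$, each of length $2^\ell$. Call \textsc{Visit}$(I_1)$, update
\begin{equation}\label{eq:corr}
w_{\rho(I_2)}\leftarrow w_{\rho(I_2)}-8\tau^2\sum_b\sigma_b^2\re\Big[\diag(u_{b,\ell})\,(M_b)_{\rho(I_2)}^{\rho(I_1)}\diag(v_{b,\ell})\Big](z^+-z)_{\rho(I_1)},
\end{equation}
and call \textsc{Visit}$(I_2)$.
\end{algorithm}

\begin{theorem}\label{thm:dist}
For every $k\ge0$, Algorithm~\ref{alg} satisfies
\[
\E\|z^{(k)}-z^\star\|^2\le(1-\tau/4)^{2k}\|z^{(0)}-z^\star\|^2.
\]
Hence $O\big((1+RL)\log(2+RL)\log(1/\epsilon)\big)$ sweeps reduce the expected squared distance by a factor $\epsilon$.
\end{theorem}

One best-response step turns this into a bound on the primal-dual gap. The step evaluates the derivative of each $\phi_i$ and each $g_j^*$ once.

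\begin{theorem}\label{thm:gap}
For problem \eqref{eq:sp}, let $(\tilde x,\tilde y)$ correspond under \eqref{eq:norm} to $\tilde z=\nabla f^*(Sz^{(k)})$. Then
\[
\E[P(\tilde x)-D(\tilde y)]\le\tfrac12\|S\|_2^2(1+\|S\|_2)^2(1-\tau/4)^{2k}\|z^{(0)}-z^\star\|^2.
\]
\end{theorem}

Since $\|S\|_2\le\sqrt N\,r$, the prefactor changes the complexity only by a logarithm.

\subsection{Efficient Implementation for Toeplitz Data Matrix}

Let $A_i^j=h_{i-j}$ with $h=(h_{1-p},\dots,h_{n-1})$. We pad $A$ to a circulant matrix, so that the layers of Proposition~\ref{prop:layers} are block circulant. In the order \eqref{eq:affine}, the block of $M_b$ at $(\rho(t),\rho(t'))$ depends only on $t-t'$. Each product in \eqref{eq:corr} is then a convolution of length $O(2^\ell)$.

\begin{theorem}\label{thm:toep}
Let $A$ be Toeplitz and let Assumption~\ref{as:1} hold. Let $N$ be the least power of two with $N\ge n+p$, and put $r=\|h\|/\sqrt{n\lambda\gamma}$. Then FPDC finds an $\epsilon$-optimal solution in
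\[
O\Big(N\log^3N\cdot(1+r\log N)\log(2+r\log N)\log\frac1\epsilon\Big)
\]
operations, including all preprocessing. If $n=\Theta(p)$, this is $\tO\big((n+\sqrt{n\kappa})\log(1/\epsilon)\big)$.
\end{theorem}

\begin{remark}
The first row and the first column of $A$ together contain all of $h$, so $\|h\|^2\le2\|A\|_2^2$. Up to logarithms, the bound is therefore never worse than that of the Chambolle--Pock method with the FFT. Hankel data are covered by reversing the columns.
\end{remark}

\section{Extension to Other Fast Transforms}\label{sec:ext}
\subsection{Multidimensional Convolution with Block Coordinate Updates}

Let the dual blocks $y_i\in\R^{d_1}$ and the primal blocks $x_j\in\R^{d_2}$ be indexed by two subsets of a $q$-dimensional rectangular grid with $G$ points. Let $A_i^j=h_{i-j}\in\R^{d_1\times d_2}$, let $n$ be the number of dual blocks, and put $d=d_1+d_2$. The functions $\phi_i$ and $g_j$ now act on blocks, which allows group penalties. The subsets allow masks and strides. We charge $O(d^3)$ for a $d\times d$ eigenvalue decomposition.

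\begin{theorem}\label{thm:block}
Let Assumption~\ref{as:1} hold and put $r^2=\max\{\|\sum_th_t^Th_t\|_2,\|\sum_th_th_t^T\|_2\}/(n\lambda\gamma)$. For fixed $q$, FPDC finds an $\epsilon$-optimal solution with $\tO((1+r)\log(1/\epsilon))$ proximal mappings per block and $\tO\big(Gd^3+Gd^2(1+r)\log(1/\epsilon)\big)$ further operations.
\end{theorem}

\subsection{Factorized Data with Fourier or Sparse Factors}

The layers need not be spectral functions of $\ii S$, and the widths of decompositions add. This lets us combine different structures. Let $F$ be the unitary DFT matrix of order $N=2^L$, with entries $N^{-1/2}e^{-2\pi\ii j\omega/N}$. Call an $N\times N$ matrix \emph{elementary} if it is $F$ or $\bar F$, or if it has at most one nonzero entry in each row and all its columns have norm $0$ or $1$.

\begin{theorem}\label{thm:fact}
Suppose that the matrix $B\in\R^{N\times N}$ in \eqref{eq:norm} is given as
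\[
B=E_0+\sum_{c=0}^{C-1}\re\big(D_cU_c\Sigma_cV_c^*D_c'\big).
\]
Here $U_c,V_c$ are elementary, $\Sigma_c\succeq0$ is diagonal, and $D_c,D_c'$ are complex diagonal matrices of norm at most $1$. Let $R_c$ be the largest row norm of $U_c\Sigma_c$ and $V_c\Sigma_c$, and let $\hat R\ge\|E_0\|_2+\sum_cR_c$ be given. Then FPDC finds an $\epsilon$-optimal solution in $\tO((1+\hat R)\log(1/\epsilon))$ sweeps. The preprocessing costs $\tO(CN)$ operations. Each sweep costs $\tO(CN)$ operations and one product with each of $B$ and $B^T$.
\end{theorem}

After padding, a Toeplitz matrix, a Hankel matrix and a rank-one matrix are each a single term. The theorem thus covers their sums. Through $D_c$ and $D'_c$, it also covers spatially varying mixtures of convolutions.

\subsection{Fourier Measurements and Sparse Recovery}

\begin{corollary}\label{cor:nufft}
Let $A_i^j=\cos(\omega_ij+\varphi_i)$ with arbitrary real $\omega_i$ and $\varphi_i$, let Assumption~\ref{as:1} hold, and put $\bar\kappa=p/(\lambda\gamma)$. For all $n$ and $p$, an $\epsilon$-optimal solution can be found in
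\[
\tO\Big(\big(n+p+\sqrt{(n+p)\bar\kappa}\big)\log\frac1\epsilon\Big)
\]
operations.
\end{corollary}

If some frequency is measured by both a cosine and a sine, then $\kappa\le\bar\kappa\le2\kappa$. For $n\ge p$ the overall complexity is then again the iteration complexity of SPDC.

Strong convexity can be removed by regularization. We state the consequence for the Lasso with partial Fourier data, where $F_\Omega$ consists of any $m$ rows of the unitary DFT matrix of any order $n$.

\begin{corollary}\label{cor:lasso}
Suppose that $Q(x)=\frac12\|F_\Omega x-y^{\rm obs}\|^2+\lambda_1\|x\|_1$ has a minimizer in $\R^n$ of norm at most a known $\Delta>0$. Then a point $x$ with $\E Q(x)\le\min Q+\epsilon$ can be found in $\tO(n+\sqrt{nm}\,\Delta/\sqrt\epsilon)$ operations, where $\tO$ hides powers of $\log(2+n+\Delta^2/\epsilon)$.
\end{corollary}

The corresponding bound for FISTA \cite{BT} with the FFT is $\tO(n+n\Delta/\sqrt\epsilon)$. The accuracy-dependent term improves by $\sqrt{n/m}$, the square root of the undersampling factor.

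\section{Conclusion}\label{sec:concl}
The rate of accelerated coordinate methods and the cost of fast transforms can be obtained together, for all smooth convex losses and separable strongly convex regularizers. Our results are upper bounds in exact arithmetic. We have not run experiments, and the logarithmic factors would matter in practice. For Toeplitz data with $n\gg p$, the number of sweeps in Theorem~\ref{thm:toep} is governed by the column norms. We do not know whether the smaller row norms can be attained at the same cost per sweep.

\appendix
\section{Convergence Analysis}
\subsection{Some technical lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
Let $H=\ii S$. Then $H^2=S^TS$, so $(H^2)_j^j\preceq r^2I_d$. Moreover, $\|H\|_2^2=\|\sum_jS^j(S^j)^T\|_2\le Nr^2$. For $1\le b\le K$, let $\Pi_b$ be the spectral projector of $H$ for the interval $(2^{b-1}r,2^br]$, and set
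\[
M_b=\frac{H\Pi_b}{2^br},\qquad\sigma_b=2^{b+1}r.
\]
Since $\bar H=-H$, the matrix $\bar\Pi_b$ is the projector for the reflected interval, and
\[
S(\Pi_b+\bar\Pi_b)=-\ii\big(H\Pi_b-\overline{H\Pi_b}\big)=2\im(H\Pi_b)=\sigma_b\im M_b.
\]
The remainder $E$ is $S$ times the projector for $[-r,r]$, so $\|E\|_2\le r$. Finally, $0\preceq M_b\preceq\Pi_b$ and $\sigma_b^2M_b=2^{b+2}rH\Pi_b\preceq8H^2\Pi_b$. Summing over $b$ gives \eqref{eq:layers} with $R=3r$.
\end{proof}

\begin{lemma}\label{lem:order}
The order \eqref{eq:affine} is balanced.
\end{lemma}
\begin{proof}
Write $\zeta_j=\sum_{\omega\ne0}\hat\zeta_\omega e^{2\pi\ii\omega j/N}$, so that $\sum_\omega|\hat\zeta_\omega|^2=\|\zeta\|^2/N$. Averaging over $\beta$ removes the cross terms:
\[
\E\Big|\sum_{t\in I}\zeta_{\rho(t)}\Big|^2=\sum_{\omega\ne0}|\hat\zeta_\omega|^2\,\E_\alpha\Big|\sum_{t\in I}e^{2\pi\ii\omega\alpha t/N}\Big|^2.
\]
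Let $Q\ge2$ be the additive order of $\omega$ modulo $N$, which is a power of two. Then $e^{2\pi\ii\omega\alpha/N}$ is uniform among the $Q/2$ primitive $Q$-th roots of unity. If $Q\le|I|$, then $Q$ divides $|I|$ and the inner sum vanishes. If $Q>|I|$, then Parseval's identity shows that the squared modulus of the inner sum, added over all $Q$-th roots of unity, is $Q|I|$. Its average over the primitive roots is therefore at most $2|I|$.
\end{proof}

The next lemma is deterministic and is the key to the analysis. For the weights \eqref{eq:weights} with parameter $s$, define strictly lower triangular matrices by
\[
Z_0=0,\qquad Z_{\ell+1}=\begin{pmatrix}Z_\ell&0\\u_\ell v_\ell^T&Z_\ell\end{pmatrix},\qquad Z=Z_L\in\C^{N\times N}.
\]
Let $\mathcal D$ be the set of dyadic intervals of length less than $N$.

\begin{lemma}\label{lem:filter}
Let $\xi,\xi^+\in\C^N$ be arbitrary. Put $\Xi=\sum_t\xi_t$, $\zeta_t=\xi_t-\Xi/N$ and $\zeta(I)=\sum_{t\in I}\zeta_t$. Then
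\begin{equation}\label{eq:filter}
\re\sum_t\overline{\xi^+_t}\Big[\big(Z(\xi-\xi^+)\big)_t-\frac{\ii\Xi}s\Big]\le\frac{3|\Xi|^2}{2s^2}+\|\xi^+\|^2+\|\zeta\|^2+\frac{L+2}2\sum_{I\in\mathcal D}|\zeta(I)|^2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the recursion behind the weights.} A \emph{run} of level $\ell$ takes an entering state $\eta\in\C$ and an input $a\in\C^{2^\ell}$. It produces the vector of \emph{readings} $u_\ell\eta+Z_\ell a$ and the leaving state $\mu_\ell\eta+v_\ell^Ta$. By \eqref{eq:weights}, runs have the following recursive description.
\begin{itemize}
\item A run of level $0$ has the reading $\eta$. It computes $\hat\eta=\chi(\eta+a)$.
\item A run of level $\ell\ge1$ performs two consecutive runs of level $\ell-1$ on the two halves of the input, the first of them entering with $\eta$. It concatenates their readings, and $\hat\eta$ is the state leaving the second.
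\end{itemize}
In both cases the leaving state is $\theta\hat\eta+\delta\eta$.

\emph{Step 2: centering.} Let $\eta^\star=\ii\Xi/s$. Then $\chi(\eta^\star+\Xi/N)=\chi(1-\ii s/N)\eta^\star=\eta^\star$. By induction on the level, a run with entering state $\eta^\star$ and constant input $\Xi/N$ leaves with $\eta^\star$ and has all its readings equal to $\eta^\star$. Thus $u_L\eta^\star+Z\mathbf 1\,\Xi/N=\eta^\star\mathbf 1$, and
\[
Z(\xi-\xi^+)-\eta^\star\mathbf 1=-u_L\eta^\star+Z(\zeta-\xi^+).
\]
The brackets in \eqref{eq:filter} are therefore the readings $\eta_t$ of the level-$L$ run with entering state $-\eta^\star$ and input $\zeta-\xi^+$.

\emph{Step 3: an energy inequality.} For a dyadic interval $I$, put
\[
\Phi(I)=2\sum_{t\in I}\Big(|\xi_t^+|^2+|\zeta_t|^2-\re\overline{\xi_t^+}\eta_t\Big)+\frac1\delta\sum_{J\in\mathcal D,\ J\subsetneq I}|\zeta(J)|^2.
\]
Let $|I|=2^\ell$, and let $\eta$, $\hat\eta$ and $\eta'=\theta\hat\eta+\delta\eta$ be the states of the sub-run on $I$. We claim that
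\begin{align}
|\hat\eta|^2&\le|\eta|^2+\theta^{\ell}\big[2\re\overline{\zeta(I)}\eta+\Phi(I)\big],\label{eq:e1}\\
|\eta'|^2+\delta|\eta'-\eta|^2&\le|\eta|^2+\theta^{\ell+1}\big[2\re\overline{\zeta(I)}\eta+\Phi(I)\big].\label{eq:e2}
\end{align}
At each level \eqref{eq:e1} implies \eqref{eq:e2}, because
\[
|\eta'|^2=\theta|\hat\eta|^2+\delta|\eta|^2-\theta\delta|\hat\eta-\eta|^2\quad\text{and}\quad\theta\delta|\hat\eta-\eta|^2=\frac\delta\theta|\eta'-\eta|^2\ge\delta|\eta'-\eta|^2.
\]
For $I=\{t\}$ we have $\eta_t=\eta$. Since $|\chi|\le1$, we also have $|\hat\eta|^2\le|\eta+\zeta_t-\xi_t^+|^2$, and expanding the square gives \eqref{eq:e1}.

For $\ell\ge1$, let $I_1,I_2$ be the halves of $I$, and let $\tilde\eta$ be the state between their runs. Add \eqref{eq:e2} for $I_1$ and for $I_2$, and drop the nonnegative term $\delta|\hat\eta-\tilde\eta|^2$. This gives
\[
|\hat\eta|^2\le|\eta|^2+\theta^\ell\big[2\re\overline{\zeta(I)}\eta+\Phi(I_1)+\Phi(I_2)\big]+2\theta^\ell\re\overline{\zeta(I_2)}(\tilde\eta-\eta)-\delta|\tilde\eta-\eta|^2.
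\]
By Young's inequality, the last two terms sum to at most $\theta^{2\ell}|\zeta(I_2)|^2/\delta\le\theta^\ell|\zeta(I_2)|^2/\delta$. Since $\Phi(I)\ge\Phi(I_1)+\Phi(I_2)+|\zeta(I_2)|^2/\delta$, this proves \eqref{eq:e1} and completes the induction.

\emph{Step 4: the whole interval.} For $I=\{0,\dots,N-1\}$ we have $\zeta(I)=0$. So \eqref{eq:e1} gives $-\Phi(I)\le\theta^{-L}|\eta^\star|^2$. Here $\theta^{-L}=(1+\frac1{L+1})^L\le3$. Dividing by $2$ yields \eqref{eq:filter}.
\end{proof}

\subsection{Convergence in distance to the optimal solution}

The operator $\partial f-S$ is maximal monotone and $1$-strongly monotone. For each $k$ there is thus a unique point $\bar z$ with
\begin{equation}\label{eq:pp}
\bar z=\prox_{\tau f}\big(z^{(k)}+\tau S\bar z\big).
\end{equation}
Although $\tau\|S\|_2$ may be of order $\sqrt N/L$, one sweep halves the expected squared distance to this point.

\begin{proposition}\label{prop:sweep}
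Given $z^{(k)}$ and $z$, a sweep satisfies $\E\|z^+-\bar z\|^2\le\frac12\|z-\bar z\|^2$.
\end{proposition}

\begin{proof}
Let $e=z-\bar z$ and $e^+=z^+-\bar z$, and let $Z^{(b)}$ be the matrix $Z$ with parameter $s_b=8\tau\sigma_b$. Each pair $t'<t$ has $t'\in I_1$ and $t\in I_2$ in exactly one call of \textsc{Visit}. Hence
\[
z^+=\prox_{\tau f}\big(z^{(k)}+\tau Sz-W(z^+-z)\big),\qquad W_{\rho(t)}^{\rho(t')}=8\tau^2\sum_b\sigma_b^2\re\Big[Z^{(b)}_{tt'}(M_b)_{\rho(t)}^{\rho(t')}\Big].
\]
We compare this with \eqref{eq:pp}. The proximal mapping is firmly nonexpansive, so
\begin{equation}\label{eq:firm}
\|e^+\|^2\le\tau\langle e^+,Ee\rangle+\Big\langle e^+,\tau\sum_b\sigma_b(\im M_b)e+W(e-e^+)\Big\rangle.
\end{equation}

Write $M_b=\sum_{\psi\in\mathcal V_b}\psi\psi^*$ for a finite family $\mathcal V_b$ of vectors that does not depend on $\rho$. For $\psi\in\mathcal V_b$, set
\[
\xi_t=\psi_{\rho(t)}^*e_{\rho(t)},\qquad\xi_t^+=\psi_{\rho(t)}^*e^+_{\rho(t)},\qquad\text{so that }\Xi=\psi^*e.
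\]
The vectors $e$ and $e^+$ are real, $\im a=\re(-\ii a)$ for $a\in\C$, and $\tau\sigma_b=8\tau^2\sigma_b^2/s_b$. The contribution of $\psi$ to the last term of \eqref{eq:firm} is therefore exactly
\[
8\tau^2\sigma_b^2\,\re\sum_t\overline{\xi_t^+}\Big[\big(Z^{(b)}(\xi-\xi^+)\big)_t-\frac{\ii\Xi}{s_b}\Big].
\]
We bound it by Lemma~\ref{lem:filter}, which holds however $\xi^+$ depends on $\rho$.

The sequence $\zeta$ is the rearrangement by $\rho$ of the zero-sum sequence $(\psi_j^*e_j-\psi^*e/N)_j$, which is fixed before $\rho$ is drawn. The set $\mathcal D$ consists of $L$ partitions of $\{0,\dots,N-1\}$. So \eqref{eq:bal} gives $\E\sum_{I\in\mathcal D}|\zeta(I)|^2\le2L\|\zeta\|^2$. We also have $\|\zeta\|\le\|\xi\|$ and $1+L(L+2)=(L+1)^2$. The expected contribution of $\psi$ is thus at most
\[
\frac3{16}|\psi^*e|^2+8\tau^2\sigma_b^2\Big[\E\sum_j|\psi_j^*e_j^+|^2+(L+1)^2\sum_j|\psi_j^*e_j|^2\Big].
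\]
Sum over $\psi$ and $b$, and apply the three conditions in \eqref{eq:layers}:
\[
\E\|e^+\|^2\le\frac{\tau R}2\big(\E\|e^+\|^2+\|e\|^2\big)+\frac3{16}\|e\|^2+8\tau^2R^2\Big[\E\|e^+\|^2+(L+1)^2\|e\|^2\Big].
\]
By \eqref{eq:tau}, $\tau R\le\frac1{8(L+1)}\le\frac1{16}$. Hence $\frac{15}{16}\E\|e^+\|^2\le(\frac1{32}+\frac3{16}+\frac18)\|e\|^2$, that is, $\E\|e^+\|^2\le\frac{11}{30}\|e\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Condition on $z^{(k)}$. By \eqref{eq:pp}, $(z^{(k)}-\bar z)/\tau\in(\partial f-S)(\bar z)$. Strong monotonicity and \eqref{eq:incl} give $\langle z^{(k)}-\bar z,\bar z-z^\star\rangle\ge\tau\|\bar z-z^\star\|^2$. It follows that
\[
\|\bar z-z^\star\|\le\frac{\|z^{(k)}-z^\star\|}{1+\tau}\qquad\text{and}\qquad\|z^{(k)}-\bar z\|\le\|z^{(k)}-z^\star\|.
\]
By Proposition~\ref{prop:sweep}, the inner loop ends with $\E\|z^{(k+1)}-\bar z\|^2\le(\tau/4)^2\|z^{(k)}-\bar z\|^2$. Minkowski's inequality and $\tau\le1$ now give
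\[
\big(\E\|z^{(k+1)}-z^\star\|^2\big)^{1/2}\le\Big(\frac1{1+\tau}+\frac\tau4\Big)\|z^{(k)}-z^\star\|\le\Big(1-\frac\tau4\Big)\|z^{(k)}-z^\star\|.
\]
Squaring and iterating proves the bound. The count of sweeps follows by taking $T=\lceil2\tau^{-1}\ln(1/\epsilon)\rceil$.
\end{proof}

\subsection{Convergence of objective gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $z=z^{(k)}$. By the definitions of $P$ and $D$, the gap at $\tilde z$ equals $f(\tilde z)+f^*(S\tilde z)$. Since $\tilde z=\nabla f^*(Sz)$ and $f^*$ is $1$-smooth,
\[
f(\tilde z)=\langle Sz,\tilde z\rangle-f^*(Sz),\qquad f^*(S\tilde z)\le f^*(Sz)+\langle\tilde z,S\tilde z-Sz\rangle+\tfrac12\|S(\tilde z-z)\|^2.
\]
Add these relations and use $\langle\tilde z,S\tilde z\rangle=0$. The gap is then at most $\frac12\|S\|_2^2\|\tilde z-z\|^2$. Since $z^\star=\nabla f^*(Sz^\star)$, we have $\|\tilde z-z\|\le(1+\|S\|_2)\|z-z^\star\|$. Theorem~\ref{thm:dist} completes the proof.
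\end{proof}

\section{Complexity of the Implementations}

We always take $z^{(0)}=0$ and use the order \eqref{eq:affine}. We need two classical facts. A product with an $m\times m$ Toeplitz or Hankel matrix takes $O(m\log2m)$ operations. A product with an $m\times m$ Vandermonde matrix, or with its transpose, takes $O(m\log^22m)$ operations \cite{BLS}.

\subsection{Convolution}

\begin{proof}[Proof of Theorem~\ref{thm:toep}]
Place $h_t$ at position $t\bmod N$ of a vector of length $N$, with zeros elsewhere. The circulant with this first column contains $A$ in its upper left corner, and all its rows and columns have norm $\|h\|$. With this padding, $S$ is block circulant with $2\times2$ blocks, and $\|S^j\|_2=r$.

The DFT reduces $\ii S$ to $N$ Hermitian $2\times2$ matrices. We apply the spectral functions of Proposition~\ref{prop:layers} to these matrices and transform back. This gives all the layers, as block circulants, in $O(KNL)$ operations. The weights \eqref{eq:weights} take $O(KN)$ operations.

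Since $\rho(t)-\rho(t')\equiv\alpha(t-t')\pmod N$, each submatrix of $M_b$ in \eqref{eq:corr} is block Toeplitz. One correction at level $\ell$ thus takes $O(K2^\ell(\ell+1))$ operations, and there are $N/2^{\ell+1}$ such corrections. The product $Sz$ takes $O(NL)$ operations. A sweep therefore costs $O(KNL^2)=O(NL^3)$, and Theorem~\ref{thm:dist} with $R=3r$ gives the bound.

Finally, $\lceil(n+p-1)/p\rceil$ rows of $A$ cover all entries of $h$. Hence $r^2\le(2+n/p)\kappa/n$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let the grid have sides $G_1,\dots,G_q$, and let $N$ be the least power of two with $N\ge\max\{2,\prod_l(2G_l-1)\}$. Then $N=O(2^qG)$. The linear map $t\mapsto\sum_lt_l\prod_{l'<l}(2G_{l'}-1)\bmod N$ is injective on the differences of grid points. It therefore embeds $A$ in a block circulant that contains each $h_t$ once in every block row and every block column, and zeros elsewhere. For this padding, $\|S^j\|_2=r$. The proof of Theorem~\ref{thm:toep} now applies with $d\times d$ blocks.
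\end{proof}

\subsection{Factorized data and Fourier measurements}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
\emph{One term.} Consider a nonzero term $\re(DU\Sigma V^*D')$ with index $c$. We may set to zero each entry of $\Sigma$ that meets a zero column of $U$. Then $\|\Sigma\|_2\le\|U\Sigma\|_F\le\sqrt NR_c$. For $1\le b\le\lceil L/2\rceil$, let $\Sigma^{(b)}$ retain the entries of $\Sigma$ in $(2^{b-1}R_c,2^bR_c]$. The other entries contribute a remainder of norm at most $R_c$.

Let $X=DU$ and $Y=\bar D'V$, which have norm at most $1$. Listing the primal coordinates first, put
\[
\Psi_1=\begin{pmatrix}Y\\\ii X\end{pmatrix},\quad\Psi_2=\begin{pmatrix}\bar Y\\\ii\bar X\end{pmatrix},\quad M_b=\frac{\Psi_1\Sigma^{(b)}\Psi_1^*+\Psi_2\Sigma^{(b)}\Psi_2^*}{2^{b+2}R_c},\quad\sigma_b=2^{b+1}R_c.
\]
With $B_b=\re(X\Sigma^{(b)}Y^*)$, we have
\[
\sigma_bM_b=\begin{pmatrix}\re(Y\Sigma^{(b)}Y^*)&-\ii B_b^T\\\ii B_b&\re(X\Sigma^{(b)}X^*)\end{pmatrix},\qquad\text{so}\qquad\sigma_b\im M_b=\begin{pmatrix}0&-B_b^T\\B_b&0\end{pmatrix}.
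\]
Since $\|\Psi_1\|_2^2$ and $\|\Psi_2\|_2^2$ are at most $2$, we have $\sum_bM_b\preceq I$. Moreover, $\sum_b\sigma_b^2M_b\preceq2(\Psi_1\Sigma^2\Psi_1^*+\Psi_2\Sigma^2\Psi_2^*)$, and each $2\times2$ principal block of the right side has trace at most $8R_c^2$. The term therefore has a decomposition of width $3R_c$.

\emph{Sums.} Suppose that several matrices have decompositions of widths $w_c>0$, and let $w=\sum_cw_c$. In the $c$-th decomposition, multiply each $M_b$ by $w_c/w$ and each $\sigma_b$ by $w/w_c$. The union of these layers is a decomposition of the sum of width $w$, because $\sum_cw_c/w=1$ and $\sum_c(w/w_c)w_c^2=w^2$. We add $E_0$ to the remainder. Thus $S$ has a decomposition of width $3\hat R$ with $O(CL)$ layers.

\emph{Cost.} Up to diagonal scalings, \eqref{eq:corr} needs $O(1)$ products per layer with matrices $(U'\Sigma^{(b)}V'^*)_I^J$. Here $U',V'$ are elementary, and $I,J$ are progressions modulo $N$ of length $m=2^\ell$ with the same step. There are three cases.
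\begin{itemize}
\item If both factors are Fourier matrices, the $(i,j)$ entry depends only on $i-j$ or only on $i+j$ modulo $N$. It is tabulated in advance by one FFT, and the submatrix is Toeplitz or Hankel.
\item If both factors are sparse, $U'_I$ and $V'_J$ have at most $m$ nonzero entries each. The product takes $O(m)$ operations.
\item If exactly one factor is sparse, its $m$ selected rows meet at most $m$ columns. The Fourier factor, restricted to these columns and to a progression, is a Vandermonde matrix up to transposition and diagonal scaling.
\end{itemize}
In each case the product takes $O(m\log^22m)$ operations. The corrections in a sweep therefore cost $O(CNL^4)$, and Theorem~\ref{thm:dist} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nufft}]
Pad $A$ to size $n'\times p'$, where $n'\le2n$ and $p'\le2p$ are powers of two that are at least $2$. We keep the formula for the entries and take $\omega_i=\varphi_i=0$ in the new rows. Let $N=\max\{n',p'\}$.

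We next make the matrix square by replication. A scalar variable $a$ with function $\hat f$ in \eqref{eq:incl} can be replaced by $m$ copies $a_l$, each with the $1$-strongly convex function $\hat f(\sqrt m\,a_l)/m$. Let $\mathcal J$ be the isometry that sends each variable $a$ to the copies $a/\sqrt m$. Then $\mathcal Jz^\star$ solves the replicated problem with matrix $\mathcal JS\mathcal J^T$, and the contraction $\mathcal J^T$ maps approximate solutions back. We replicate each dual variable $N/n'$ times and each primal variable $N/p'$ times. Write $j'=j\bmod p'$, and read the indices of $\omega_i$ and $\varphi_i$ modulo $n'$. The new matrix has entries
\[
B_i^j=\nu\cos(\omega_ij'+\varphi_i),\qquad\nu=\frac{\sqrt{n'p'}}{N\sqrt{n\lambda\gamma}},\qquad\text{and}\qquad N\nu^2\le\frac{4\bar\kappa}N.
\]
Products with $B$ and $B^T$ reduce to Vandermonde products and cost $\tO(N)$.

We now use the Taylor expansion of Anderson and Dahleh \cite{AD}. Write $\omega_i=\pi(2m_i+\vartheta_i)/p'$ with $m_i\in\mathbb Z$ and $|\vartheta_i|\le1$. Then
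\[
B=\sum_{c\ge0}\frac{\pi^c}{c!}\re(D_c\Theta D_c'),\qquad\Theta_i^j=\nu e^{2\pi\ii m_ij/p'},
\]
where $D_c=\diag(e^{\ii\varphi_i}(\ii\vartheta_i)^c)$ and $D_c'=\diag((j'/p')^c)$ have norm at most $1$.

Assign row $i$ to the frequency $\omega=m_iN/p'\bmod N$, and let $n_\omega$ be the number of rows assigned to $\omega$. Then $\Theta=U\Sigma F^*$, where row $i$ of $U$ has the single entry $n_\omega^{-1/2}$ in its assigned column, and $\Sigma=\diag(\nu\sqrt{Nn_\omega})$. All rows of $U\Sigma$ and of $F\Sigma$ have norm $\nu\sqrt N$.

Since $\|\Theta\|_2\le N\nu$, there is $C=O(L)$ such that the terms with $c\ge C$ sum to a matrix $E_0$ with $\|E_0\|_2\le\nu\sqrt N$. Theorem~\ref{thm:fact} therefore applies with $\hat R=(1+e^\pi)\nu\sqrt N=O(\sqrt{\bar\kappa/N})$. It gives $\tO((N+\sqrt{N\bar\kappa})\log(1/\epsilon))$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
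For real $x$ we have $\|F_\Omega x\|=\|Ax\|$, where $A$ is the real symmetric circulant with eigenvalues $\sqrt{(\mathbf 1_\Omega(\omega)+\mathbf 1_\Omega(-\omega))/2}$. Its rows have squared norm $m/n$, so as a Toeplitz matrix it has $\|h\|^2\le2m/n$.

Let $\lambda=\epsilon/\Delta^2$. Up to a constant, $Q+\frac\lambda2\|\cdot\|^2$ has the form \eqref{eq:erm}, with $\phi_i(a)=na^2/2$, with $\gamma=1/n$, and with the linear term included in the $g_j$. Hence $r\le\sqrt{2m/n}\,\Delta/\sqrt\epsilon$. The minimizer $x_\lambda$ has norm at most $\Delta$, so $\|z^\star\|^2=\lambda\|x_\lambda\|^2+\|Ax_\lambda\|^2\le\epsilon+\Delta^2$. Theorems~\ref{thm:gap} and \ref{thm:toep} give an expected gap of at most $\epsilon/2$ within the stated cost. The regularization adds at most $\lambda\Delta^2/2=\epsilon/2$.
\end{proof}

\end{document}
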